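\documentclass[a4paper, pra, aps, onecolumn, 11pt]{revtex4-2}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\p}{\pmb{\phi}}

\begin{document}

\title{A memory threshold for training on barren plateaus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what a barren plateau forbids when the optimizer may choose arbitrary measurements and has unlimited computing power. The optimizer shifts the angles relative to a uniformly random starting point that it cannot read, runs the circuit once per shot, and keeps $S$ bits and $Q$ qubits between shots. For all but an exponentially small fraction of $n$-qubit circuits made of $m$ Pauli rotations, $400n\le m\le\mathrm{poly}(n)$, we prove that leaving the plateau in $T$ shots requires $(S+m)(Q+\log T)=\Omega(mn)$. Conversely, $O(mn\log m)$ bits and polynomially many shots suffice to approach the global minimum. The memory threshold is therefore $mn$ up to logarithms. In particular, a classical optimizer that stores $O(\log n)$ bits per parameter needs $2^{\Omega(n/\log n)}$ shots, whatever it measures. We also treat random stabilizer inputs with an arbitrary $a$-bit warm start. If $a$ and $S$ are at most a small multiple of $n^{4/3}$, polynomially many single-copy measurements cannot increase the number of optimized independent commuting Pauli terms beyond $O(1+a/n)$.
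\end{abstract}
\maketitle

\section*{Introduction}
The loss function of a variational quantum algorithm (VQA) often has a barren plateau (BP), meaning that its variance is exponentially small in the number of qubits \cite{McClean, Larocca}. The usual conclusion is that training takes exponentially many shots. This has been established for optimizers that compare loss values \cite{Arrasmith}, and polynomial shot budgets have been ruled out for procedures whose measurements have polynomially many outcomes \cite{Saem}. A shot, however, returns $n$ bits, and an optimizer need not reduce them to a loss estimate.

The statistical models of BPs proposed by Nemkov \cite{Nemkov} show that this matters. In the model of entanglement-induced BPs the input is a random stabilizer state. Every Pauli term then has a BP, and different terms are anti-concentrated, so that they rarely leave their plateaus together. Yet the state can be learned from $O(n)$ single-copy measurements \cite{Bittel}. Similarly, the output of any polynomial-size circuit can be learned from polynomially many shots if computation is free \cite{HKP, Zhao}. Flatness of the landscape thus does not imply that the measurement record is uninformative. Ref.~\cite{Nemkov} nevertheless argues that standard optimizers are inadequate, and that a warm start will typically capture only isolated terms of the loss (see also \cite{Traps}). We ask which property of an optimizer makes these expectations true.

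Our answer is limited memory. In a statistical model of expressivity, random circuits of $m$ Pauli rotations, we show that training from a random start with polynomially many shots becomes possible at about $mn$ bits of memory (Theorem~\ref{thm main}). Up to logarithms this is $n$ times the size of the parameter vector, so it excludes stochastic gradient descent and its relatives for every choice of cost function and measurement. The lower bound follows from a general criterion (Theorem~\ref{thm general}) that applies to all sufficiently accurate designs of order at least four. In the entanglement model we show that an optimizer with small memory cannot enlarge a warm start, however that warm start was obtained (Theorem~\ref{thm warm}). This rests on a concentration inequality for stabilizer states with tail $2^{-\Omega(n^2)}$.

Memory--sample tradeoffs of this kind were discovered by Raz for parity learning \cite{Raz16} and extended to many classical problems \cite{Raz17, GRT, BOY}. We borrow their strategy of truncating the process and bounding a high moment of the progress towards one memory state. Learners with quantum memory were treated in \cite{LRZ, QParity}, and our sum over histories is close to the ``badness levels'' of \cite{LRZ}. In those works the samples are classical and arrive at random. Here they are quantum states, and the optimizer chooses both the state and the measurement adaptively. Lower bounds for learning quantum states with limited quantum memory \cite{CCHL, AS} leave the classical memory unrestricted. By the learning results above, no bound of that type can be superpolynomial for the states considered here.

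\section*{VQA with bounded memory}
Throughout, $d=2^n$, logarithms are binary, $n$ is sufficiently large, and $c,C$ denote positive absolute constants. A circuit of Clifford gates and Pauli rotations can be written, up to a final Clifford gate, as
\begin{align}
U(\p)=e^{-i\phi_mP_m/2}\cdots e^{-i\phi_1P_1/2}\ . \label{circuit}
\end{align}
Its output state and loss function are
\begin{align}
\rho(\p)=U(\p)\,|0\rangle\langle0|^{\otimes n}\,U^\dagger(\p)\ ,\qquad L(\p)=\tr \O\rho(\p)\ ,\qquad \|\O\|\le1\ .
\end{align}
As a statistical model of expressivity we draw the generators $P_k$ independently and uniformly from the non-identity Pauli strings. Up to signs, this is what uniformly random Clifford gates between the rotations produce. Once drawn, the generators are fixed and known.

We describe optimizers in a more general setting. A hidden variable $x$ has distribution $\mu$. A \emph{source} is a map $x\mapsto\rho(x)$ to density matrices, together with a reference state $\sigma$ that represents its plateau. An \emph{$(S,Q,T)$-optimizer} has access to a family of sources and has a memory of $S$ bits and $Q$ qubits, initially independent of $x$. It performs $T\ge2$ shots. In each shot it
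\begin{enumerate}
\item selects a source as a function of its classical memory,
\item receives one copy of $\rho(x)$,
\item applies an arbitrary quantum operation to the copy and the memory, and keeps only the new $S$ bits and $Q$ qubits.
\end{enumerate}
Its choices may also depend on the shot number and on a read-only random string. Computation within a shot is unlimited. At the end, the classical memory determines a source and an observable $\O$ with $\|\O\|\le1$. The optimizer \emph{leaves the plateau with margin $\delta$} if
\begin{align}
|\tr\O(\rho(x)-\sigma)|>\delta\ .
\end{align}
Since the optimizer may choose $\O$, this is easier than improving a prescribed loss.

In \emph{training from a random start}, $x=\p_0$ is uniform on $[0,2\pi)^m$. The sources are $\rho(\p_0+\Delta)$ for all displacements $\Delta$, and $\sigma=I/d$. This describes any method whose steps depend on the measurement results and not on the absolute values of the angles. It includes the task of learning the unknown state $\rho(\p_0)$, where only $\Delta=0$ is used.

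\begin{theorem}\label{thm main}
Let $400n\le m\le2^{n/10}$. For all but a $2^{-\Omega(n)}$ fraction of the circuits \eqref{circuit}, the following holds for training from a random start.
\begin{enumerate}
\item[(a)] If $(S+m)(Q+\log T)\le c\,mn$, every $(S,Q,T)$-optimizer leaves the plateau with margin $2^{-n/4}$ with probability at most $1/T$.
\item[(b)] For every observable with $\|\O\|\le1$ there is an optimizer with $S=O(mn\log m)$, $Q=0$ and $T=O(m^5\log m)$ that, with probability at least $0.99$, outputs $\Delta$ with $L(\p_0+\Delta)\le\min L+1/m$.
\end{enumerate}
\end{theorem}

Idle shots can always be added, so in (a) one may use the largest admissible $T$. For $m=\mathrm{poly}(n)$ and $Q=0$, the memory needed to train with polynomially many shots lies between $\Omega(mn/\log n)$ and $O(mn\log n)$. An optimizer with $p\ge1$ bits per parameter and $Q=0$ needs $2^{\Omega(n/p)}$ shots. Examples are stochastic gradient descent, Adam and simultaneous-perturbation methods in $O(p)$-bit arithmetic, even when all gradient components are estimated from shared classical shadows.

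\section*{Memory barrier}
We need two properties of a source. Its average must stay flat, and its measurement outcomes must stay spread out, even after $\ell$ bits about $x$ are revealed. Formally, a source is \emph{$(\ell,r,\kappa)$-barren} if every $\rho(x)$ is supported within the support of $\sigma$, and for every probability distribution $\pi\le2^\ell\mu$ and every POVM $\{E_y\}$
\begin{align}
\|\E_\pi\rho(x)-\sigma\|_1&\le2^{-r}\ , \label{flat}\\
\E_\pi\sum_y\frac{(\tr E_y\rho(x))^2}{\tr E_y\sigma}&\le\kappa\ . \label{collision}
\end{align}
Outcomes with $\tr E_y\sigma=0$ never occur and are omitted. Necessarily $\kappa\ge1$.

\begin{theorem}\label{thm general}
Let every available source be $(\ell,r,\kappa)$-barren, and put $b=Q+\log T+\log\kappa+1$. If
\begin{align}
b\le\frac{\min(r,\ell)}{100}\ ,\qquad S\le\frac{r\ell}{100\,b}\ ,
\end{align}
then every $(S,Q,T)$-optimizer leaves the plateau with margin $2^{-r}$ with probability at most $1/T$.
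\end{theorem}

The hypothesis concerns each source separately, so nothing is assumed about correlations between different points of the landscape. The idea is that one outcome changes the odds of a given set of $x$ by at most $2^{O(b)}$, and increases them appreciably only with probability about $2^{-r}$. A memory state that raises these odds by $2^{\Omega(\ell)}$ then has probability $2^{-\Omega(r\ell/b)}$, and there are only $2^S$ memory states. The rest of this section is the proof.

\subsection*{Truncation}
By averaging we may fix the random string. Write $|X|=\tr X$ for $X\ge0$, and set
\begin{align}
D=2^Q,\quad B=8T^2D\kappa,\quad \Lambda=D^2BT\le2^{3b},\quad\lambda=2^{\ell/4}\ge2^{25b},\quad k=\lfloor r/(4b)\rfloor\ge25\ .
\end{align}
Consider a shot taken in the classical memory state $v$, with source $\rho(x)$ and reference $\sigma$. It is described by Kraus operators $K_y$ from the quantum memory and the copy to the quantum memory, with $\sum_yK_y^\dagger K_y=I$. The pair $(v,y)$ determines the next classical state $s$, which we write as $(v,y)\to s$. The dependence of these objects on $v$ and on the shot number is left implicit.

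The operators $E_y=D^{-1}\tr_{\rm mem}K_y^\dagger K_y$ form a POVM on the copy. Put $\nu(y)=\tr E_y\sigma$. For $X\ge0$ we have $X\le|X|I$, so for every state $\rho$
\begin{align}
|K_y(X\otimes\rho)K_y^\dagger|\le D\,|X|\tr E_y\rho\ . \label{dom}
\end{align}
In particular, outcomes with $\nu(y)=0$ can be discarded. We compare the optimizer with a reference process that is fed $\sigma$ and a little noise:
\begin{align}
N_y(X)=K_y(X\otimes\sigma)K_y^\dagger+\frac{\nu(y)|X|}{TD}\,I\ ,\qquad p_{j+1}(s)=\sum_{(v,y)\to s}N_y(p_j(v))\ .
\end{align}
Here $p_0$ is the initial memory state. For $X\ge0$
\begin{align}
\sum_y|N_y(X)|=(1+1/T)|X|\ ,\qquad \frac{\nu(y)|X|}{T}\le|N_y(X)|\le2D\nu(y)|X|\ . \label{N}
\end{align}
Hence $\sum_v|p_j(v)|\le e$ for all $j\le T$.

Next we truncate the real process. Let $\chi_y(x)$ be the indicator of $\tr E_y\rho(x)\le B\nu(y)$. Starting from $f_0(v,x)=p_0(v)$, define
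\begin{align}
g_{j+1}(s,x)=\sum_{(v,y)\to s}\chi_y(x)\,K_y\big(f_j(v,x)\otimes\rho(x)\big)K_y^\dagger\ .
\end{align}
Let $H_{j+1}(s)$ be the set of $x$ with $|g_{j+1}(s,x)|>\lambda|p_{j+1}(s)|$. Outside this set put $f_{j+1}=g_{j+1}$. Inside it, let $f_{j+1}$ be $g_{j+1}$ rescaled to have trace $\lambda|p_{j+1}(s)|$. By induction $f_j(v,x)$ is dominated, as an operator, by the true unnormalized memory state given $x$. By construction and by \eqref{dom} and \eqref{N},
\begin{align}
|f_j(v,x)|\le\lambda|p_j(v)|\ ,\qquad |g_j(v,x)|\le\lambda\Lambda|p_j(v)|\ . \label{cap}
\end{align}

\subsection*{Informative memory states are rare}
\begin{lemma}\label{lem rare}
If $\mu(H_i(s))\ge\lambda^{-2}$ for some $i\le T$, then $|p_i(s)|\le e^2(2T/\lambda)^k$.
\end{lemma}
\begin{proof}
Fix $G=H_i(s)$, let $\E_G$ denote the expectation conditioned on $x\in G$, and put $Z_j(v)=\E_Gf_j(v,x)$. Consider one shot from a state $v$ with $p_j(v)\ne0$. Abbreviate $f=f_j(v,x)$, $Z=Z_j(v)$, $\bar Z=Z+p_j(v)$, and let
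\begin{align}
\Gamma=\E_G\big[f\otimes(\rho(x)-\sigma)\big]\ .
\end{align}
For a Pauli string $P$ on the memory, $\tr Pf$ is the difference of the functions $|\bar Z|+|f|+\tr Pf$ and $|\bar Z|+|f|$. Both take values in $[\,|\bar Z|,3\lambda|\bar Z|\,]$, and their means on $G$ are at most $3|\bar Z|$ and $2|\bar Z|$. Restricting either function to $G$ and normalizing gives a distribution bounded by $3\lambda^3\mu\le2^\ell\mu$, to which \eqref{flat} applies. Expanding $f=D^{-1}\sum_P(\tr Pf)P$ we obtain
\begin{align}
\|\Gamma\|_1\le5D^22^{-r}|\bar Z|\ . \label{Gamma}
\end{align}

The contribution $Z_y=\E_G[\chi_yK_y(f\otimes\rho)K_y^\dagger]$ of the outcome $y$ obeys two operator bounds,
\begin{align}
Z_y\le K_y(Z\otimes\sigma)K_y^\dagger+\|K_y\Gamma K_y^\dagger\|_1\,I\ ,\qquad Z_y\le DB\nu(y)|Z|\,I\ .
\end{align}
The first follows by dropping $\chi_y$, and the second from \eqref{dom}. Comparing them with the two terms of $N_y(\bar Z)$ gives
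\begin{align}
Z_y\le R_y\,N_y(\bar Z)\ ,\qquad R_y=\min\Big\{\Lambda,\ 1+\frac{TD\,\|K_y\Gamma K_y^\dagger\|_1}{\nu(y)|\bar Z|}\Big\}\ .
\end{align}
Since $\sum_y\|K_y\Gamma K_y^\dagger\|_1\le\|\Gamma\|_1$, the bound \eqref{Gamma} yields
\begin{align}
\sum_y\nu(y)(R_y-1)\le5TD^32^{-r}\ . \label{R}
\end{align}
If $p_j(v)=0$ then $f=0$, and we set $R_y=1$.

For a history of outcomes $\gamma$, let $N_\gamma$ be the composition of its maps $N_y$, let $R(\gamma)\ge1$ be the product of its numbers $R_y$, and put $w(\gamma)=|N_\gamma(p_0)|$. We have shown that $Z_{j+1}(v')\le\sum_{(v,y)\to v'}R_yN_y(Z_j(v)+p_j(v))$. Also $p_j(v)=\sum_{\gamma\to v}N_\gamma(p_0)$, where the sum runs over histories of length $j$ ending in $v$. The maps $N_y$ are positive, so by induction
\begin{align}
Z_j(v)\le(j+1)\sum_{\gamma\to v}R(\gamma)N_\gamma(p_0)\ . \label{paths}
\end{align}
Now use \eqref{N}, \eqref{R} and $R_y^k-1\le k\Lambda^{k-1}(R_y-1)$ to get
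\begin{align}
\sum_yw(\gamma y)R_y^k\le w(\gamma)\Big(1+\frac1T+10kTD^4\Lambda^{k-1}2^{-r}\Big)\le w(\gamma)\Big(1+\frac2T\Big)\ .
\end{align}
The last step holds because $10kT^2D^4\Lambda^{k-1}\le2^{4bk}\le2^r$. Thus $\sum_\gamma w(\gamma)R(\gamma)^k\le e^2$, summed over all histories of length $i$.

On $G$ the trace of $f_i(s,x)$ equals $\lambda|p_i(s)|$. Taking the trace of \eqref{paths} and applying H\"older's inequality,
\begin{align}
\lambda|p_i(s)|=|Z_i(s)|\le2T\,e^{2/k}\,|p_i(s)|^{1-1/k}\ ,
\end{align}
which is the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm general}}
We bound the probability removed by the two truncations. By \eqref{dom}, the factors $\chi_y$ remove from the state $v$ at most
\begin{align}
\frac DB\,\E_\mu\Big[|f_j(v,x)|\sum_y\frac{(\tr E_y\rho(x))^2}{\nu(y)}\Big]\le\frac{D\kappa}{B}\big(\E_\mu|f_j(v,x)|+|p_j(v)|\big)\ .
\end{align}
Here we applied \eqref{collision} to the distribution proportional to $(|f_j|+|p_j|)\mu$, which is bounded by $(\lambda+1)\mu$. The sum over all $v$ and all shots is at most $4TD\kappa/B=1/(2T)$.

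By \eqref{cap} and Lemma~\ref{lem rare}, the rescaling removes in one shot at most
\begin{align}
\lambda\Lambda\sum_s|p_j(s)|\,\mu(H_j(s))\le\lambda\Lambda\Big(e\lambda^{-2}+2^Se^2(2T/\lambda)^k\Big)\le\frac{11\Lambda}{\lambda}\ .
\end{align}
We used $2T\le\lambda^{1/25}$ and $2^S\le\lambda^{k/5}$. The latter follows from $k\ge r/(5b)$.

Finally, let $A_v$ be the set of $x$ for which the output in the final state $v$ leaves the plateau. For each sign of the deviation the corresponding set has measure below $2^{-\ell}$, since otherwise conditioning on it would contradict \eqref{flat}. Hence $\mu(A_v)\le2\lambda^{-4}$. By \eqref{cap}, the truncated process contributes at most $2e\lambda^{-3}$ to the probability of leaving. The total is at most
\begin{align}
\frac1{2T}+\frac{11T\Lambda}{\lambda}+\frac{2e}{\lambda^3}\le\frac1{2T}+17\cdot2^{-21b}\le\frac1T\ ,
\end{align}
which proves the theorem.\hfill$\square$

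\section*{Expressivity}
\subsection*{Lower bound}
\begin{lemma}\label{lem design}
Let $t\le d^{1/4}$ be a positive multiple of $4$. A pure source $\psi(x)$ with $\|\E_\mu\psi^{\otimes t}-\E_{\rm Haar}\psi^{\otimes t}\|_1\le d^{-t}$ is $(nt/20,\,n/4,\,3)$-barren with $\sigma=I/d$.
\end{lemma}
\begin{proof}
We use two standard facts. By L\'evy's lemma \cite{Ledoux}, a $K$-Lipschitz function on the unit sphere of $\mathbb C^d$ satisfies $\|h-\E h\|_{L^q}\le CK\sqrt{q/d}$ for $q\ge1$. By H\"older's inequality, $\pi\le2^\ell\mu$ implies
\begin{align}
\E_\pi|h|\le2^{\ell/q}\|h\|_{L^q(\mu)}\ . \label{holder}
\end{align}

Take $\|\O\|\le1$ and $h=\tr\O(\psi-I/d)$, which is $2$-Lipschitz. The power $h^t$ is the expectation in $\psi^{\otimes t}$ of an operator of norm at most $2^t$. Therefore $\|h\|_{L^t(\mu)}\le C\sqrt{t/d}+2/d=O(d^{-3/8})$. By \eqref{holder}, $\E_\pi|h|=O(d^{1/20-3/8})\le d^{-1/4}$, which gives \eqref{flat}.

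Let $Y$ be the sum in \eqref{collision}. By the Cauchy--Schwarz inequality, refining the POVM can only increase $Y$. We may thus take $E_y=d\,\nu(y)u_y$ with pure states $u_y$. Then
\begin{align}
Y=\tr\Omega\,\psi^{\otimes2}\ ,\qquad 0\le\Omega=d^2\sum_y\nu(y)\,u_y\otimes u_y\le d^2\sum_y\nu(y)\,u_y\otimes I=d\,I\ .
\end{align}
As a function of the state vector, $Y^{1/4}$ is a seminorm bounded by $d^{1/4}$ on the sphere, so it is $d^{1/4}$-Lipschitz. Its Haar mean $y_0$ satisfies $y_0^4\le\E_{\rm Haar}Y\le2$. L\'evy's lemma with $q=2t$ gives $\|Y^{1/4}-y_0\|_{L^{2t}}=O(d^{-1/8})$, and hence $\|Y-y_0^4\|_{L^{t/2}}=O(d^{-1/8})$ under the Haar measure. The exponent $t/2$ is even, and $(Y-y_0^4)^{t/2}$ is the expectation in $\psi^{\otimes t}$ of an operator of norm at most $d^{t/2}$. Passing to $\mu$ therefore increases this norm by at most $1/d$. By \eqref{holder}, $\E_\pi Y\le2+O(d^{1/10-1/8})\le3$.
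\end{proof}

By Theorem~\ref{thm general}, if all sources are designs of this accuracy, an optimizer with
\begin{align}
(S+tn)(Q+\log T)\le c\,tn^2 \label{design bound}
\end{align}
leaves the plateau with margin $2^{-n/4}$ with probability at most $1/T$.

\begin{proof}[Proof of Theorem~\ref{thm main}(a)]
In the representation $U^{\otimes t}\otimes\overline U^{\otimes t}$, averaging a rotation about $P$ over its angle gives an orthogonal projector $\Pi_P$. Its range contains that of the Haar average $\Pi$. Baer and Haah \cite[Theorem 1.3]{BH}, improving on \cite{HLT}, proved that $\|\E_P\Pi_P-\Pi\|\le15/16$ for all $t$, where $P$ is a uniform non-identity Pauli string. So $\E_P\|\Pi_Pz\|^2\le\frac{15}{16}\|z\|^2$ whenever $\Pi z=0$. Iterating and summing over an orthonormal basis,
\begin{align}
\E\,\|\Pi_{P_m}\cdots\Pi_{P_1}-\Pi\|_2^2\le d^{2t}(15/16)^m\ ,
\end{align}
where $\|\cdot\|_2$ is the Frobenius norm. Choose $t=4\lfloor m/(400n)\rfloor$. By Markov's inequality this norm exceeds $d^{-2t}$ for at most a fraction $d^{6t}(15/16)^m\le2^{-m/40}$ of the circuits. For the other circuits, the $t$-th moment of $\rho(\p)$ is within $d^{t/2}d^{-2t}\le d^{-t}$ of the Haar moment in trace norm. The point $\p_0+\Delta$ is uniform for each fixed $\Delta$, so Lemma~\ref{lem design} applies to every source. Since $m/200\le tn\le m/100$, the claim follows from \eqref{design bound}.
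\end{proof}

The same theorem of \cite{BH} gives a gap of at least $2^{-53}$ for two layers of a one-dimensional brickwork circuit of Haar-random gates. At depth $M$ with $Cn\le M\le2^{n/4}$, Lemma~\ref{lem design} thus holds with $t=\Theta(M/n)$. If the optimizer acts by multiplying each unknown gate by a gate of its choice, the conclusion of Theorem~\ref{thm main}(a) holds whenever $(S+M)(Q+\log T)\le c\,nM$.

\subsection*{Upper bound}
To prove Theorem~\ref{thm main}(b) we recover $\p_0$ up to an exact period of the landscape. The tool is the averaged fidelity
\begin{align}
F(\delta)=\E_{\p}\tr\rho(\p)\rho(\p+\delta)\ ,
\end{align}
which we evaluate with the usual expansion in Pauli paths \cite{Fourier}.

Identify Pauli strings with vectors in $\mathbb F_2^{2n}$, let $a_j$ correspond to $P_j$, and let $\langle\cdot,\cdot\rangle$ be the symplectic form. A random \emph{path} starts at a uniform string $v_0\in\{I,Z\}^{\otimes n}$ and evolves by $v_j=v_{j-1}+s_ja_j$. Gate $j$ is \emph{active} if $\langle v_{j-1},a_j\rangle=1$. In that case $s_j$ is a fresh fair bit, and otherwise $s_j=0$. A path with active set $A$ has probability $d^{-1}2^{-|A|}$, and
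\begin{align}
\rho(\p)=\frac1d\sum_{\rm paths}\pm P_{v_m}\prod_{j\in A}(\cos\phi_j)^{1-s_j}(\sin\phi_j)^{s_j}\ . \label{expansion}
\end{align}
Put $F_0(\delta)=\E_{\rm path}\prod_{j\in A}\cos\delta_j$.

\begin{lemma}\label{lem fidelity}
For $m\le d^{1/10}$, all but an $O(d^{-1/4})$ fraction of the circuits \eqref{circuit} satisfy $\sup_\delta|F(\delta)-F_0(\delta)|\le d^{-1/2}$ and $\Pr[j\in A]\ge1/4$ for every $j$.
\end{lemma}
\begin{proof}
Insert \eqref{expansion} into $F$. A pair of paths contributes only if they have the same active set and the same endpoint, and then it contributes at most $d^{-1}2^{-|A|}$ in absolute value. We call this number the weight of the pair. Pairs of identical paths give exactly $F_0$.

Consider ordered pairs of distinct paths of length $j$ with equal active sets. Omit the identity path, which never meets another one. Let $u_j$ and $w_j$ be the total weights of such pairs with different and with equal endpoints, averaged over the generators. Then $u_0\le d$ and $w_0=0$.

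Take a pair with different endpoints $v,v'$. Of the $d^2-1$ generators, $d^2/4-1$ commute with both and preserve the weight, $d^2/4$ anticommute with both and double it, and the rest eliminate the pair. The endpoints can merge only if $a_j=v+v'$, and the merged weight is then at most the original one. A pair with equal endpoints, identical or not, keeps its weight among pairs of its own kind and creates at most the same weight with different endpoints. Hence
\begin{align}
u_j\le\tfrac34u_{j-1}+1+w_{j-1}\ ,\qquad w_j\le w_{j-1}+\frac{u_{j-1}}{d^2-1}\ .
\end{align}
By induction $u_j\le d$ and $w_j\le2j/d$. The first claim follows from Markov's inequality.

Given the earlier generators, the distribution $q$ of $v_{j-1}$ satisfies $q\le1/d$, because every step is doubly stochastic. We have $\Pr[j\in A]=(1-\hat q(a_j))/2$, where $\hat q(a)=\sum_vq(v)(-1)^{\langle v,a\rangle}$. Parseval's identity gives $\E\,\hat q(a_j)^2\le2\sum_vq(v)^2\le2/d$. So the second claim fails with probability at most $8m/d$.
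\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}(b)]
Fix a circuit as in Lemma~\ref{lem fidelity}.

\emph{Coarse search.} In each shot, read a uniform $\Delta$ and a uniform Clifford operator $\mathcal C$ from the random string. Apply $\mathcal C$ to $\rho(\p_0+\Delta)$, measure all qubits, and store the $n$-bit outcome $y$. For a candidate $\p'$, the number
\begin{align}
(d+1)\langle y|\,\mathcal C\rho(\p'+\Delta)\mathcal C^\dagger|y\rangle-1
\end{align}
is the classical shadow estimate of a fidelity. For fixed $\Delta$ it is unbiased and has variance at most $3$ \cite{HKP}. Overall it has mean $F(\p'-\p_0)$ and variance at most $4$.

Take a grid of candidates with $1000m$ equally spaced values per angle. Since $\|\rho(\p)-\rho(\p+\delta)\|_1\le\sum_j|\delta_j|$, some candidate has $F\ge0.99$. With $O(m\log m)$ shots, the median of means estimates $F$ to within $0.01$ for all $(1000m)^m$ candidates, with probability at least $0.999$. This takes $O(mn\log m)$ bits. Let $\p'$ be the candidate with the largest estimate. Then $\delta=\p'-\p_0$ has $F_0(\delta)\ge0.9$.

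\emph{Periods.} Write $\delta=\pi z+\xi$ modulo $2\pi$, with $z\in\{0,1\}^m$ and $|\xi_j|\le\pi/2$. All $\cos\xi_j$ are non-negative, so the parity
\begin{align}
\sum_{j\in A}z_j\equiv\sum_jz_j\langle v_{j-1},a_j\rangle\pmod2
\end{align}
is odd with probability at most $0.1$. This parity is a linear form in $(v_0,s_1,\dots,s_m)$. Suppose it involves some $s_l$, and take the largest such $l$. Whenever gate $l$ is active, the parity is a fair bit given the past. It is then odd with probability at least $1/8$, a contradiction. So the form depends on $v_0$ only, and it vanishes because otherwise it would be odd with probability $1/2$. The parity is therefore even on every path. By \eqref{expansion}, $\rho(\p+\pi z)=\rho(\p)$ for all $\p$.

\emph{Refinement.} With $e_j$ the $j$-th unit vector, we now have
\begin{align}
F_0(\delta+\theta e_j)=\alpha_j+\beta_j\cos(\xi_j+\theta)\ ,\qquad\beta_j=\E\Big[1_{j\in A}\prod_{i\in A\setminus j}\cos\xi_i\Big]\ge\frac14-0.1\ ,
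\end{align}
where $\alpha_j$ does not depend on $\theta$. Projecting $\rho(\p_0+\Delta)$ onto $\rho(\p'+\theta e_j+\Delta)$ with uniform $\Delta$ succeeds with probability $F(\delta+\theta e_j)$. Estimate this probability to within $c/m^2$ for every $j$ and $\theta\in\{0,\pi/2,\pi,3\pi/2\}$. By Hoeffding's inequality, $O(m^5\log m)$ shots and $O(m\log m)$ bits suffice with probability at least $0.999$. Since $d^{-1/2}\ll m^{-2}$, the estimates determine each $\xi_j$ to within $1/m^2$. Call the result $\hat\xi$.

Let $\p_*$ minimize $L$, and output $\Delta=\p_*-\p'+\hat\xi$. Then $\p_0+\Delta=\p_*-\pi z+(\hat\xi-\xi)$, and the loss at this point is within $1/m$ of $L(\p_*)$.
\end{proof}

\section*{Entanglement}
We turn to the model of \cite{Nemkov} in which the input $\rho$ is a uniformly random stabilizer state. The hidden variable is $\rho$ itself, and each shot supplies one copy. The ansatz is arbitrary, since it can be absorbed into the measurements and the final observable.

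A \emph{warm start} is any function $w(\rho)$ with values in $\{0,1\}^a$. It may be, for example, a parameter vector computed from a full description of $\rho$. The optimizer receives $w(\rho)$ at no cost in memory. For a stabilizer group $W$, let $\sigma_W$ be the maximally mixed state on its code space.

\begin{theorem}\label{thm warm}
For every warm start with $a\le cn^2$, one can assign to each stabilizer state $\rho$ a subgroup $W(\rho)$ of its stabilizer group, with at most $4a/n+1/2$ generators, such that the following holds. Every $(S,Q,T)$-optimizer that receives $w(\rho)$ and satisfies
\begin{align}
(S+n)\big(Q+\log T+\sqrt{n+a}\,\big)\le c\,n^2 \label{warm cond}
\end{align}
outputs an observable with $|\tr\O(\rho-\sigma_{W(\rho)})|>2^{-cn}$ with probability at most $1/T+2^{-n/8}$.
\end{theorem}

The subgroup does not depend on the optimizer, so training exposes no stabilizers beyond those accounted for by the warm start. Condition \eqref{warm cond} holds, for instance, when $a$ and $S$ are at most a small multiple of $n^{4/3}$ and $Q+\log T\le n^{2/3}$.

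To see the consequence for a loss function, consider $J$ independent commuting Pauli terms. If $W$ has $k$ generators, then $\sigma_W$ has relative entropy $k\ln2$ with respect to $I/d$, and so does its image under any ansatz. Measure the $J$ terms jointly in that image. Superadditivity of relative entropy and Pinsker's inequality bound the sum of their squared expectations by $2k\ln2$. Applying the theorem to each term, we find that at the trained parameters
\begin{align}
\sum_{i=1}^JL_{P_i}^2\le\frac{6a}{n}+1
\end{align}
except with probability $J(1/T+2^{-n/8})$. In this range of resources, the anti-concentration found in \cite{Nemkov} at random points persists at the points reached by training.

\subsection*{Concentration of stabilizer states}
A uniform stabilizer state $\psi$ on $N$ qubits can be sampled in $N$ steps. When $i$ qubits remain, choose a uniform signed non-identity Pauli string $s$, restrict to its $+1$ eigenspace, and identify this space with $i-1$ qubits by a Clifford operator. Both lemmas below follow this process.

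\begin{lemma}\label{lem moments}
For every pure state $u$ on $N$ qubits and every integer $q\ge1$, $\ \E\,(2^N\tr u\psi)^q\le e\,2^{q(q-1)/2}$.
\end{lemma}
\begin{proof}
We have $2^N\tr u\psi=\prod_i(1+\eta_i)$, where $\eta_i$ is the expectation of $s$ in the normalized projection of $u$ onto the remaining $i$ qubits. (If the projection vanishes, so does the product.) Given the past, $\eta_i$ is symmetric, $|\eta_i|\le1$, and $\E\eta_i^2=1/(2^i+1)$. Hence $\E(1+\eta_i)^q\le1+2^{q-1-i}$. Multiplying over $i\ge1$ gives the bound.
\end{proof}

A single Pauli string has expectation $\pm1$ with probability about $2^{-N}$. The next lemma shows that observables without large Pauli coefficients concentrate far more strongly.

\begin{lemma}\label{lem levy}
There is $c_0>0$ such that the following holds for large $N$. Let $\O=\sum_Pf(P)P$ be Hermitian, with $\sum_Pf(P)^2\le1$ and $\max_P|f(P)|\le2^{-N/16}$. Then
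\begin{align}
\Pr\big[\,|\tr\O\psi|>2^{-N/400}\,\big]\le2^{-c_0N^2}\ .
\end{align}
\end{lemma}
\begin{proof}
At each step compress $\O$ to the chosen eigenspace. When $i$ qubits remain, let $\alpha=2^{-i}\tr\O^2$, and let $\tau$ be the largest absolute value of a Pauli coefficient. Each new coefficient is a signed sum of two old ones, so $\tau$ at most doubles. Expanding the projector $(I+s)/2$ shows that $\alpha$ becomes
\begin{align}
\alpha'=\frac{\alpha+\xi}{2}+\zeta\ ,\qquad\xi=2^{-i}\tr s\O s\O\ ,\qquad\zeta=2^{-i}\tr s\O^2\ ,
\end{align}
with $|\xi|,|\zeta|\le\alpha$. As a function of $s$, $\xi$ is the symplectic Fourier transform of $f^2$, and $\zeta$ is a Pauli coefficient of $\O^2$. By Parseval's identity and $\tr\O^4\le(\tr\O^2)^2$,
\begin{align}
\E\xi^2\le2\sum_Pf(P)^4\le2\tau^2\alpha\ ,\qquad\E\zeta^2\le2^{1-i}\alpha^2\ . \label{parseval}
\end{align}

Run the process until $i_0=\lceil N/1000\rceil$ qubits remain, and call the first $\lfloor N/64\rfloor$ steps early. We maintain a bound $\beta\ge\alpha$, starting from $\beta=1$. A step is \emph{bad} if $\zeta>\beta/N$, or if it is early and $\xi>\beta/4$. Multiply $\beta$ by $2$ after a bad step, by $2^{-1/2}$ after a good early step, and by $1+1/N$ after any other step. This preserves $\beta\ge\alpha$, since $5/8+1/N\le2^{-1/2}$.

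We always have $\beta\ge2^{-N/128}$, and $\tau\le2^{-3N/64}$ during the early steps. By \eqref{parseval} and Chebyshev's inequality, the conditional probability of a bad step is at most
\begin{align}
32\cdot2^{-11N/128}+2N^22^{-N/1000}\le2^{-N/2000}\ .
\end{align}
The probability of at least $N/1000$ bad steps is therefore at most $2^N2^{-N^2/(2\cdot10^6)}$. With fewer bad steps, the final operator satisfies
\begin{align}
\|\O\|^2\le2^{i_0}\beta=O\big(2^{N/1000-N/128+3N/2000}\big)\le2^{-N/200}\ .
\end{align}
The original expectation $\tr\O\psi$ is an expectation value of this final operator, and the lemma follows.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm warm}}
We adapt the density-restoring partition of \cite{GPW}. Let $\mu$ be uniform on stabilizer states. The states fixed by a given group with $k$ independent generators have measure
\begin{align}
\prod_{j=n-k+1}^n\frac1{2(2^j+1)}\le2^{-nk/2}\ . \label{prior}
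\end{align}
For each value of $w$, start with the set $X$ of states having that value. While $\mu(X)\ge2^{-a-n/8}$, choose a maximal group $W$ such that the subset $X_W\subseteq X$ that it fixes has $\mu(X_W)\ge2^{-nk/4}\mu(X)$, where $k$ is the number of generators. The trivial group qualifies, so $W$ exists. Declare $X_W$ a cell, set $W(\rho)=W$ on it, and remove it from $X$. The states left over have total measure at most $2^{-n/8}$, and we assign them the trivial group.

Fix a cell, and identify the code space of $W$ with $N=n-k$ qubits. Comparison with \eqref{prior} gives $k\le4a/n+1/2$, so $N\ge n/2$. It also shows that the cell contains at least a $2^{-a-n/8}$ fraction of the $N$-qubit stabilizer states. By the maximality of $W$, each signed non-identity Pauli string on these qubits fixes less than a $2^{-n/4}$ fraction of the cell.

We claim that, with the uniform distribution on the cell and $\sigma=\sigma_W$, the source $\rho$ is $(n/8,\,n/900,\,2^{C\sqrt{n+a}})$-barren. Let $\pi$ be at most $2^{n/8}$ times this distribution. Then $\pi$ is at most $2^h$ times the uniform distribution on $N$-qubit stabilizer states, with $h=a+n/4$. Moreover, $|\E_\pi\tr P\rho|\le2^{-n/8}$ for all $N$-qubit strings $P\ne I$.

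To check \eqref{flat}, take $\|\O\|\le1$ on the code space. Its identity component cancels against $\sigma_W$. The other coefficients that exceed $2^{-N/16}$ in absolute value have absolute sum at most $2^{N/16}$, so they contribute at most $2^{-n/16}$. The remainder has norm at most $2^{N/2}$ and satisfies Lemma~\ref{lem levy}. Hence, for small enough $c$,
\begin{align}
|\tr\O(\E_\pi\rho-\sigma_W)|\le2^{-n/16}+2^{-N/400}+2^{N/2+h-c_0N^2}\le2^{-n/900}\ .
\end{align}
To check \eqref{collision}, compress the POVM to the code space and refine it to rank one. The sum becomes a convex combination of terms $\E_\pi(2^N\tr u\rho)^2$. By H\"older's inequality and Lemma~\ref{lem moments}, each of them is at most $(2^he\,2^{q(2q-1)})^{1/q}$. For $q=\lceil\sqrt h\,\rceil$ this is $2^{O(\sqrt h)}$, which proves the claim.

The warm start is constant on a cell, and \eqref{warm cond} implies the hypotheses of Theorem~\ref{thm general}. Applying that theorem to each cell and adding the leftover states completes the proof.\hfill$\square$

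\section*{Conclusion}
For typical circuits of Pauli rotations trained from a random start, a barren plateau does not by itself force a large number of shots. Polynomially many shots contain enough information to locate the global minimum. Using that information with classical memory requires about $mn$ bits, and an optimizer that keeps a few numbers per parameter stays on the plateau whatever it measures. In the entanglement model, a sufficiently small memory also prevents a warm start from growing into a better solution.

These results have limits. Theorem~\ref{thm main}(a) does not cover methods that read or reset the absolute angles, or that combine several runs of the circuit coherently through more than $Q$ qubits. The optimizer of Theorem~\ref{thm main}(b) uses exponential computation, so it shows that the bound is nearly sharp but is not a practical method. We do not claim that the dependence on $Q$ or the range in \eqref{warm cond} is optimal. For brickwork circuits our bound on $S$ is a logarithm below the number of gates, and so it does not reach an optimizer that stores every gate. Whether the extra factor of $n$ also holds for such fully parameterized local circuits remains open.

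\end{document}
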